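# Minimum Rank Likelihood gives a Sharp Dimension Law for Regret in Analytic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, Minimum Rank Likelihood (MRL), for average reward learning in a uniformly ergodic Markov decision process (MDP). The state space is arbitrary, the action set is finite, and the transition densities are analytic in an unknown parameter $\theta\in\mathbb R^d$. Among the plausible models, MRL prefers those whose optimal policy is least informative. We assume no gap, margin, coverage or linearity condition.

For almost every $\theta$, the regret of MRL is $O(\omega(T)\log T)$, where $\omega$ tends to infinity as slowly as the user wishes. For every $0<\beta<1/2$, it is $O(T^\beta)$ outside a set of $(d-2\beta)$-dimensional Hausdorff measure zero. Neither statement can be improved by any algorithm. Both fail for $C^\infty$ families and for a continuum of actions. The bounds come from a measure on the parameter space, the Laplacian of the optimal gain, whose local dimension also yields a matching lower bound on the regret exponent.

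## 1 Introduction

An agent that controls an unknown MDP pays for its ignorance. The payment up to time $T$ is the *regret* $R_T$, the expected reward lost relative to an agent that knows the model. In finite MDPs the regret can be kept logarithmic. Tewari and Bartlett [1], building on Burnetas and Katehakis [2], proved that Optimistic Linear Programming (OLP) satisfies

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le \frac{2|S||A|\,T(P)^2}{\Phi^*(P)}$$

in every finite irreducible MDP $P$. Here $T(P)$ is a hitting time and $\Phi^*(P)$ is a minimum gap between actions. They emphasized the mild dependence on the number of states. Exact constants are now known for structured ergodic MDPs [3] and for communicating MDPs [4, 5], again with finitely many states.

What remains of logarithmic regret when the state space is infinite? A model with $d$ parameters can be expected to remove the factor $|S|$, but two obstacles are left. First, the minimum gap is usually zero, since actions are nearly tied close to any boundary where the best action changes. Second, an optimal policy may reveal only part of the parameter [6]. Near ties call for very accurate estimates, and a logarithmic amount of exploration cannot supply them.

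The earlier results that we know for infinite state spaces avoid these obstacles by assumption, treat special models, or give regret of order $\sqrt T$ [7, 8]. The main theorem of Graves and Lai [9] compares the learner with a given finite set of policies. Logarithmic bounds for linear models require a positive minimum gap [10, 11]. Other fast rates require a margin [12], or stability and curvature conditions [13, 14]. Such conditions concern the solution of the unknown MDP.

Our assumptions concern only the family of models. Write $\mathcal H^s$ for $s$-dimensional Hausdorff measure. A single policy, MRL, has regret $O(\omega(T)\log T)$ at Lebesgue almost every $\theta$, and satisfies

$$\mathcal H^{d-2\beta}\{\theta: R_T(\theta)\ne O(T^\beta)\}=0\qquad\text{for all }0<\beta<1/2. \tag{1}$$

For each such $\beta$, there is a family in which every policy has $R_T\neq o(T^\beta)$ on a set of positive $\mathcal H^{d-2\beta}$ measure. The factor $\omega$ is also unavoidable.

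The law (1) comes from a result about each individual family. We attach to the family a *curvature measure* $\kappa$, with local dimension $\alpha(\theta)\in[d-1,d]$. At $\kappa$-almost every $\theta$ where $\alpha(\theta)$ exists and exceeds $d-1$, MRL has

$$\limsup_{T\to\infty}\frac{\log (1+R_T(\theta))}{\log T}=\frac{d-\alpha(\theta)}2, \tag{2}$$

and no policy does better on a subset of positive $\kappa$ measure.

MRL grew out of one step of the algorithms in [1, 2], which discard undersampled actions before solving the estimated MDP. We replace counts of actions by the rank of a policy's Fisher information. The key fact is a rigidity property: a nearly optimal policy of minimum rank depends on exactly the same local coordinates of $\theta$ as some optimal policy. The other coordinates need only be known roughly.

Several ingredients have precedents. Goldenshluger and Zeevi [15] obtained minimax exponents of the form (2) for a one-parameter threshold bandit under an assumed margin condition, and we use a version of their model in our examples. Biasing maximum likelihood to overcome closed-loop ambiguity is due to Kumar and Becker [16], who bias it toward high reward. Preferring the simplest plausible hypothesis, at the price of a null set, goes back at least to Cover [17]. The number $d-2\beta$ appears in the multifractal theory of convex functions [18].

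Our bounds are asymptotic, with constants that depend on $\theta$. Unlike OLP, MRL needs the models to have common supports, and we do not claim that it is computationally efficient. On a set of dimension at most $d-1$ we prove only that its regret is $o(T)$.

## 2 Preliminaries

The state space $S$ is a standard Borel space, the action set $A$ is finite, and $X=S\times A$. The reward $r:X\to[0,1]$ is measurable and known. A random reward with unknown law can be recorded in the next state.

The parameter lies in a compact set $\Theta$, contained in a bounded open convex set $U\subset\mathbb R^d$. For $\theta\in U$, the transition kernel is
$$P_\theta(ds'|x)=p_\theta(x,s')\,\nu(ds'|x),$$
where $\nu$ is a fixed Markov kernel and $p$ is jointly measurable. We write $x_t=(s_t,a_t)$, $z_t=(x_t,s_{t+1})$ and $\ell_\theta=\log p_\theta$. The norm of a function is its supremum norm, and balls $B(\theta,\rho)$ are closed. The letter $C$ denotes constants that do not depend on time, on the policy or on the starting state.

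A *policy* $\sigma$ may use the whole history and may randomize. Fix an initial state $s_0$. The regret of $\sigma$ is
$$R^\sigma_T(\theta):=\sup_{\sigma'}V_T^{\sigma'}(\theta)-V_T^\sigma(\theta),\qquad V_T^\sigma(\theta):=\mathbb E^{\sigma,\theta}_{s_0}\sum_{t<T}r(x_t).$$
The letter $\pi$ is reserved for stationary, possibly randomized, policies. The policy that picks actions uniformly is $\upsilon$.

**Assumption 1.** *There is a constant $H$ such that, for every $\theta\in U$ and every $\pi$, some probability measure $\mu^\pi_\theta$ on $X$ satisfies*
$$\Big|\mathbb E_s^{\pi,\theta}\sum_{t<n}f(x_t)-n\,\mu_\theta^\pi(f)\Big|\le H\|f\|$$
*for all $s$, all $n$ and all bounded measurable $f$.*

**Assumption 2.** *For every $z$, the map $\theta\mapsto p_\theta(z)$ is positive and real analytic on $U$. The first three derivatives of $\ell_\theta(z)$ are bounded in norm on $U$ by a measurable $G(z)\ge1$ with*
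$$\sup_x\int G(x,s')^2\sup_{\theta\in U}p_\theta(x,s')\,\nu(ds'|x)<\infty .$$

**Assumption 3.** *If $\theta\ne\theta'$ lie in $\Theta$, then $P_\theta(\cdot|x)\ne P_{\theta'}(\cdot|x)$ on a set of positive $\mu^\upsilon_\theta$ measure.*

Assumption 1 takes the place of irreducibility. It implies that $\mu_\theta^\pi$ is the unique invariant law of the chain $(x_t)$. It holds under a Doeblin condition, and for episodic problems of fixed horizon. Assumption 3 only excludes redundant parameters; an optimal policy need not identify anything.

For example, Assumptions 1 and 2 hold for the nonlinear system $s_{t+1}=F_\theta(s_t,a_t)+\xi_t$ with standard Gaussian noise, whenever $F$ is analytic in $\theta$ and uniformly bounded together with its first three $\theta$-derivatives.

### 2.1 Optimality equations

The *gain* of $\pi$ is $\lambda^\pi(\theta):=\mu_\theta^\pi(r)$. Let $\lambda^*:=\sup_\pi\lambda^\pi$. We call $\pi$ *$\epsilon$-optimal* at $\theta$ if $\lambda^\pi(\theta)\ge\lambda^*(\theta)-\epsilon$, and *optimal* if this holds with $\epsilon=0$. All propositions are proved in Section 5.

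**Proposition 4.** *There is a constant $M$ such that the following hold for all $\theta,\theta'\in U$.*

*(a) There is a function $h_\theta$ with $h_\theta(s_0)=0$ and*
$$\lambda^*(\theta)+h_\theta(s)=\max_a\,[r(s,a)+P_\theta h_\theta(s,a)].$$
*Moreover, $\|h_\theta\|\le M$ and $\|h_\theta-h_{\theta'}\|\le M|\theta-\theta'|$.*

*(b) For every $\pi$ there is a vector $g=g(\pi,\theta)$ with $|g|\le M$ and*
$$|\lambda^\pi(\theta')-\lambda^\pi(\theta)-\langle g,\theta'-\theta\rangle|\le M|\theta'-\theta|^2 .$$

The suboptimality of $x=(s,a)$ is
$$\phi_\theta(x):=\lambda^*(\theta)+h_\theta(s)-r(x)-P_\theta h_\theta(x)\ge0.$$
Summing along a trajectory, and integrating against $\mu_\theta^\pi$, give

$$\Big|R_T^\sigma(\theta)-\mathbb E_{s_0}^{\sigma,\theta}\sum_{t<T}\phi_\theta(x_t)\Big|\le2M,\qquad \mu_\theta^\pi(\phi_\theta)=\lambda^*(\theta)-\lambda^\pi(\theta). \tag{3}$$

In particular, a policy that attains the maximum in (a) is optimal.

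### 2.2 The curvature measure

By Proposition 4(b), each function $\lambda^\pi(\theta)+M|\theta|^2$ is convex. Hence
$$\Lambda(\theta):=\lambda^*(\theta)+(M+1)|\theta|^2$$
is convex. Its distributional Laplacian is a Radon measure $\kappa$ on $U$ that dominates Lebesgue measure. We call $\kappa$ the *curvature measure*. Its *local dimension* is
$$\alpha(\theta):=\lim_{\rho\to0}\frac{\log\kappa(B(\theta,\rho))}{\log\rho},$$
when the limit exists. Neither $\alpha$ nor the null sets of $\kappa$ depend on the choice of $M$.

Define
$$D_\theta(\rho):=\sup_{|u|\le\rho}\,[\Lambda(\theta+u)+\Lambda(\theta-u)-2\Lambda(\theta)].$$
If $B(\theta,2\rho)\subset U$, then

$$D_\theta(\rho)\le C\int_0^{2\rho}t^{1-d}\kappa(B(\theta,t))\,dt,\qquad \kappa(B(\theta,\rho))\le C\rho^{d-2}D_\theta(2\rho). \tag{4}$$

Indeed, by Jensen's formula for subharmonic functions, the integral is a constant multiple of the mean of the bracketed expression over the sphere $|u|=2\rho$. Keeping only $t\in[\rho,2\rho]$ gives the second inequality. For the first, the bracketed expression is nonnegative and convex in $u$. Its value at any $|u|\le\rho$ is therefore at most $2^d$ times its mean over $B(0,2\rho)$, and that mean is at most its mean over the sphere.

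Since $\Lambda$ is locally Lipschitz, (4) shows that $\kappa(B(\theta,\rho))=O(\rho^{d-1})$ at every $\theta$.

### 2.3 Rank and regular parameters

Let $Q^\pi_\theta(dz):=\mu^\pi_\theta(dx)P_\theta(ds'|x)$ be the stationary law of a transition. The Fisher information of $\pi$ is
$$I^\pi(\theta):=\int\nabla\ell_\theta\nabla\ell_\theta^{\top}\,dQ_\theta^\pi .$$
Its range $W^\pi(\theta)$ is the smallest subspace that contains the score $\nabla\ell_\theta(z)$ for $Q_\theta^\pi$-almost every $z$. Define
$$\operatorname{rk}(\pi,\pi'):=\max_{\theta\in U}\dim\big(W^\pi(\theta)+W^{\pi'}(\theta)\big),\qquad \operatorname{rk}(\pi):=\operatorname{rk}(\pi,\pi).$$
These integers are determined by the family, without any data.

Let $Q$ denote $Q^\upsilon_{\theta^\circ}$ for an arbitrary fixed $\theta^\circ\in U$. We call $\theta$ *regular* if the following holds for every $k$ and $Q^{\otimes k}$-almost every $(z_1,\dots,z_k)$:

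> If the scores of $z_1,\dots,z_k$ are linearly dependent at $\theta$, then they are linearly dependent at every point of $U$.

If $p_\theta$ is affine in $\theta$, as in linear mixture models, the direction of each score does not depend on $\theta$. In that case every parameter is regular.

**Proposition 5.**

*(a) We have $Q_\theta^\pi\ll Q$, and the null sets of $\mu_\theta^\pi$ and $Q^\pi_\theta$ do not depend on $\theta$.*

*(b) The parameters that are not regular form a set of Hausdorff dimension at most $d-1$.*

*(c) If $\theta$ is regular, then $\operatorname{rk}(\pi,\pi')=\dim(W^\pi(\theta)+W^{\pi'}(\theta))$ for all $\pi,\pi'$.*

## 3 The minimum rank algorithm and its regret bound

Fix a nondecreasing sequence of integers with $1\le\omega(n)\le n$ and $\omega(n)\to\infty$. An *$n$-cell* is a nonempty intersection of $\Theta$ with a closed dyadic cube of side $2^{-n}$. The log-likelihood of a list of transitions is the function $\theta'\mapsto\sum_t\ell_{\theta'}(z_t)$.

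---

**Algorithm 1** Minimum Rank Likelihood

Set $\pi_0\leftarrow\upsilon$ and $L_0\leftarrow0$. For $n=1,2,\dots$:

▷ *Locate the parameter roughly*

1. Follow $\upsilon$ for $\omega(n)$ steps. Let $\tilde L_n$ be the log-likelihood of these steps.
2. Let $\mathcal C_n$ be the union of the $n$-cells $J$ that satisfy $\max_J\tilde L_i\ge\max_\Theta\tilde L_i-\sqrt{\omega(i)}$ for more than half of the indices $i\le n$. If there are none, let $\mathcal C_n=\Theta$.

▷ *Keep the least informative plausible policies*

3. Let $\mathcal M_n\leftarrow\{(\theta',\pi):\theta'\in\mathcal C_n,\ \pi\text{ optimal at }\theta'\}$.
4. Keep in $\mathcal M_n$ only the pairs that minimize $\operatorname{rk}(\pi)$.
5. Of these, keep only the pairs that minimize $\operatorname{rk}(\pi,\pi_{n-1})$.

▷ *Maximize likelihood and exploit*

6. Choose $(\theta_n,\pi_n)\in\mathcal M_n$ with $L_{n-1}(\theta_n)$ within $1$ of its supremum over $\mathcal M_n$.
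7. Follow $\pi_n$ for $2^n$ steps. Let $L_n$ be the log-likelihood of these steps.

---

To interpret steps 4 and 5, consider a finite MDP whose transition probabilities are positive and otherwise free. There $\operatorname{rk}(\pi)$ is $|S|-1$ times the number of state-action pairs that $\pi$ uses. The equality $\operatorname{rk}(\pi,\pi_{n-1})=\operatorname{rk}(\pi_{n-1})$ says that $\pi$ uses only pairs that $\pi_{n-1}$ samples.

Step 6 can be made measurable. For each possible value of $(\mathcal C_n,\pi_{n-1})$, fix a countable list in $\mathcal M_n$ whose parameters are dense among those of $\mathcal M_n$, and take the first admissible entry. By induction, $\pi_n$ has countably many possible values.

**Theorem 6.** *Under Assumptions 1–3, the regret of MRL is $o(T)$ at every $\theta\in\Theta$. Suppose that $\theta\in\Theta$ is regular and that, for some $0\le\beta\le1/2$,*
$$\kappa(B(\theta,\rho))=O(\rho^{d-2\beta})\qquad(\rho\to0). \tag{5}$$
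*Then $R_T(\theta)=O(T^\beta)$ if $\beta>0$, and $R_T(\theta)=O(\omega(T)\log T)$ if $\beta=0$.*

*Proof.* Put $\Delta_n:=\lambda^*(\theta)-\lambda^{\pi_n}(\theta)\in[0,1]$. At most $1+\log_2T$ epochs begin before time $T$. By (3), and by Assumption 1 applied to $\phi_\theta$ in step 7,

$$R_T(\theta)\le\sum_{n\le1+\log_2T}\big(C\omega(n)+2^n\,\mathbb E\Delta_n\big). \tag{6}$$

The terms $C\omega(n)$ have a sum that is both $O(\omega(T)\log T)$ and $O(\log^2T)$. For $\delta>0$, define the event
$$\mathcal E_n:=\{\theta\in\mathcal C_n\subseteq B(\theta,\delta)\}.$$

By Proposition 4(b), gains are Lipschitz in the parameter, uniformly in $\pi$. So $\Delta_n\le C\delta$ on $\mathcal E_n$. Proposition 7 below and (6) then give $\limsup R_T/T\le C\delta$ for every $\delta$, which proves the first claim.

Under the additional hypotheses, Propositions 7 and 8 give $2^n\mathbb E\Delta_n=O(2^{n\beta})$. Substituting this into (6) proves the second claim. $\square$

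**Proposition 7.** *For all $\theta\in\Theta$ and $\delta>0$, we have $\mathbb P(\mathcal E_n^c)=O(2^{-n})$.*

**Proposition 8.** *If $\theta\in\Theta$ is regular and satisfies (5), then for $\delta$ small enough,*
$$\mathbb E\big[\Delta_n\mathbf 1[\mathcal E_{n-1}\cap\mathcal E_n]\big]=O(2^{-n(1-\beta)}).$$

**Corollary 9.** *MRL satisfies (1). Its regret is $O(\omega(T)\log T)$ at Lebesgue almost every $\theta\in\Theta$, and $O(\sqrt T)$ at every regular $\theta\in\Theta$.*

*Proof.* For any Radon measure $\kappa$, the set on which $\limsup_{\rho\to0}\rho^{-s}\kappa(B(\theta,\rho))=\infty$ is $\mathcal H^s$-null [19, Theorem 6.9]. Take $s=d-2\beta$ with $0\le\beta<1/2$. The irregular parameters are also $\mathcal H^s$-null, by Proposition 5(b). Finally, (5) always holds with $\beta=1/2$. $\square$

## 4 Lower bounds

Define the *regret exponent*
$$e^\sigma(\theta):=\limsup_{T\to\infty}\frac{\log(1+R_T^\sigma(\theta))}{\log T}.$$
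A policy can be tailored to any one parameter, so a lower bound for all policies must allow an exceptional set. Let $\Theta_+$ be the set of $\theta\in\Theta$ at which $\alpha(\theta)$ exists and exceeds $d-1$. Since $\alpha=d$ Lebesgue almost everywhere, the force of the next bound lies in the singular part of $\kappa$.

**Theorem 10.** *Under Assumptions 1–3, every policy $\sigma$ satisfies*
$$e^\sigma(\theta)\ge\frac{d-\alpha(\theta)}{2}\qquad\text{for $\kappa$-almost every }\theta\in\Theta_+.$$
*MRL attains equality for $\kappa$-almost every $\theta\in\Theta_+$.*

The proof rests on the following proposition. It says that a set on which one policy has low regret cannot carry much curvature, unless that curvature is concentrated in small balls.

**Proposition 11.** *There are constants $c,C>0$, depending only on the family, with the following property. Let $\theta_0\in\Theta$, $0<t\le\rho\le\sqrt c$ and $T=\lfloor c/\rho^2\rfloor$. Let $F\subseteq\Theta\cap B(\theta_0,\rho)$ be a Borel set and $\sigma$ a policy such that $R_T^\sigma(\theta)\le R$ and $\kappa(B(\theta,t))\le m$ for all $\theta\in F$. Then*
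$$\kappa(F)\le C(1+R)\frac{\rho^{d+2}}{t^2}+Cm\Big(\frac\rho t\Big)^{d-1}. \tag{7}$$

*Proof of Theorem 10.* Suppose that the inequality fails on a set of positive measure. Then, for some $\gamma\in(0,1)$, the set on which
$$d-1+2\gamma\le\alpha(\theta)\le d-2e^\sigma(\theta)-2\gamma$$
has positive measure. Put $\epsilon=\gamma^2/20$. By countable additivity, we can find a number $a>d-1+\gamma$ and a subset $F$ with $\kappa(F)>0$ such that
$$\rho^{a+\epsilon}\le\kappa(B(\theta,\rho))\le\rho^{a-\epsilon},\qquad 1+R_T^\sigma(\theta)\le CT^{(d-a-\gamma)/2},$$
uniformly over $\theta\in F$, small $\rho$ and all $T$.

By the density theorem for Radon measures [19, Corollary 2.14], some $\theta_0\in F$ has $\kappa(F\cap B(\theta_0,\rho))\ge\rho^{a+\epsilon}/2$ for all small $\rho$. Apply (7) to this intersection with $t=\rho^{1+\gamma/4}$. We obtain
$$\rho^{a+\epsilon}\le C\rho^{a+\gamma/2}+C\rho^{a-\epsilon+\gamma(\gamma-\epsilon)/4}.$$
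Both exponents on the right exceed $a+\epsilon$, which is a contradiction as $\rho\to0$.

For the second claim, write $\Theta_+$ as a countable union of sets on each of which $\kappa(B(\theta,\rho))\le\rho^s$ for some $s>d-1$, uniformly for small $\rho$. This shows that the restriction of $\kappa$ to $\Theta_+$ vanishes on sets of dimension at most $d-1$. Hence $\kappa$-almost every $\theta\in\Theta_+$ is regular. At such a point, Theorem 6 applies with every $\beta\in((d-\alpha(\theta))/2,\,1/2]$. $\square$

Next we show that Corollary 9 is sharp, and that it needs both analyticity and a restriction on the action set.

**Theorem 12.**

*(a) For every $d$ and $0<\beta<1/2$, there is a family satisfying Assumptions 1–3 in which every policy has $R_T\ne o(T^\beta)$ on a set of positive $\mathcal H^{d-2\beta}$ measure.*

*(b) There is a family satisfying Assumptions 1–3 in which no policy has $R_T=O(\log T)$ at Lebesgue almost every parameter.*

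*(c) If "analytic" is weakened to "$C^\infty$", there is a family in which every policy has regret exponent at least $1/2$ on a set of positive Lebesgue measure.*

*(d) If the action set may be $[0,1]$, there is an analytic family in which every policy has $R_T\ne o(\sqrt T)$ at Lebesgue almost every parameter.*

*Proof.* Take $\Theta=[0,1]^d$ and $U=(-1,2)^d$, with $d=1$ except in (a).

In (a)–(c), a state consists of a context $v$ and a bit, and the reward is the bit. Contexts are drawn independently from a law $\tau$. The next bit has mean $1/2$ after action $0$, and mean $1/2+q(\theta,v)$ after action $1$, where $|q|\le1/4$. A Doeblin condition holds, and
$$\lambda^*(\theta)=\tfrac12+\int\max\{q(\theta,v),0\}\,\tau(dv).$$
The wrong action has suboptimality $|q(\theta,v)|$.

**(a)** Let $q=(\theta_1-v)/8$, and let $\tau$ be the natural measure on a self-similar Cantor set $K_0\subset[0,1]$ of dimension $1-2\beta$. To secure Assumption 3, append to the state independent bits with means $(2+\theta_i)/5$ for $i\ge2$.

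The measure $\kappa$ is $\frac18\tau\otimes\mathrm{Leb}^{d-1}$ plus a multiple of Lebesgue measure. Put $s=d-2\beta$. Then $\kappa(B(\theta,\rho))\asymp\rho^s$ uniformly on $K=K_0\times[0,1]^{d-1}$.

Suppose that $R_T=o(T^\beta)$ on a subset of $K$ of positive $\kappa$ measure. By Egorov's theorem, we may assume that this holds uniformly. Apply (7) around a density point of the subset, with $t=\epsilon\rho$:
$$\rho^s\le\epsilon^{-2}o(\rho^s)+C\epsilon^{1-2\beta}\rho^s .$$
For a small fixed $\epsilon$, this fails as $\rho\to0$. So $R_T\ne o(T^\beta)$ at $\kappa$-almost every point of $K$. By the mass distribution principle, these points have positive $\mathcal H^s$ measure.

**(b)** In this part and the next, let $K\subset[0,1]$ be the Cantor set obtained by removing $2^{n-1}$ open middle intervals of length $4^{-n}$ at stage $n$. It has Lebesgue measure $1/2$. List the removed intervals as $(l_k,r_k)$, $k\ge1$. Let the context $k$ have probability $2^{-k}$, and set
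$$q(\theta,k)=4^{-k-2}(\theta-l_k)(r_k-\theta).$$
Assumption 3 holds because the intervals have distinct midpoints.

By the Borel–Cantelli lemma, for almost every $\theta\in K$ there is a $c_\theta>0$ such that $|\theta-l_k|$ and $|\theta-r_k|$ are at least $c_\theta2^{-k}$ for all $k$. Then $|q(\theta,k)|\ge c_\theta^216^{-k-1}$, and action $0$ is optimal in every context.

Playing action $1$ in context $k$ contributes at most $C16^{-k}|\theta-\theta'|^2$ to the Kullback–Leibler divergence between $\theta$ and $\theta'$. Action $0$ contributes nothing. By (3), the divergence over $T$ steps satisfies
$$\mathrm{KL}_T(\theta,\theta')\le C_\theta|\theta-\theta'|^2\,(1+R_T(\theta)).$$

Suppose that $R_T=O(\log T)$ almost everywhere. Choose $\theta$ as above and $\theta'$ in some $(l_k,r_k)$, both with logarithmic regret. We argue as in Lai and Robbins [20]. Consider the event that action $1$ is played in context $k$ fewer than $2^{-k-1}T$ times. It has probability $1-o(1)$ under $\theta$ and $O(T^{-1}\log T)$ under $\theta'$. Hence $\mathrm{KL}_T\ge(1-o(1))\log T$, and
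$$\liminf_{T\to\infty}\frac{R_T(\theta)}{\log T}\ge\frac1{C_\theta|\theta-\theta'|^2}.$$
The removed intervals are dense, so $\theta'$ can be taken arbitrarily close to $\theta$. This is a contradiction.

**(c)** Fix a smooth function that is positive on $(0,1)$ and zero elsewhere. On each interval removed at stage $n$, place a rescaled copy with integral $g_n=c_02^{-n^2}$. Choose $c_0$ so that the total integral is $1$. Let $\chi$ be the primitive of the sum with $\chi(0)=0$. It is strictly increasing on $[0,1]$. It is $C^\infty$ because $\sum_ng_n4^{nj}<\infty$ for every $j$.

Let $\tau$ be the image under $\chi$ of normalized Lebesgue measure on $K$, and let $q=(\chi(\theta)-v)/8$. This is the analytic family $q=(y-v)/8$, reparametrized by $y=\chi(\theta)$. It suffices to show that, in the analytic family, $e^\sigma(y)\ge1/2$ for $\tau$-almost every $y$.

The measure $\tau$ is carried by $2^n$ intervals, each of mass $2^{-n}$ and length
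$$b_n=\sum_{i>n}2^{i-n-1}g_i=2^{-n^2(1+o(1))}.$$
They are at distance at least $g_n$ from each other.

If the claim fails, then for some $\beta<1/2$ we have $R_T\le CT^\beta$ uniformly on a subset of $\chi(K)$ of positive $\tau$ measure. Apply (7) around a $\tau$-density point of this subset, with $\rho=b_n$ and $t=g_{n+j}/2$ for a fixed $j\ge1$. This gives
$$2^{-n}\le b_n^{1-2\beta-o(1)}+C2^{-n-j}.$$
For a large fixed $j$, this fails as $n\to\infty$.

**(d)** We use the uninformative-action argument of [21]. Let the state be a single bit, equal to the reward, with mean $1/2-(a-\theta)^2/16$ after action $a$.

Suppose that $R_T=o(\sqrt T)$ on a set of positive measure. We may again assume uniformity. By Steinhaus's theorem, for all large $T$ the set contains points $\theta,\theta'$ at distance exactly $\epsilon=c_0T^{-1/4}$.

One step contributes at most $C\epsilon^2((a-\theta)^2+\epsilon^2)$ to the divergence, so $\mathrm{KL}_T\le Cc_0^4+o(1)$. For small $c_0$, the two laws are therefore within $1/2$ in total variation.

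An action at distance at least $\epsilon/2$ from the parameter costs at least $\epsilon^2/64$. So the event that most actions are nearer to $\theta$ than to $\theta'$ has probability $1-o(1)$ under $\theta$ and $o(1)$ under $\theta'$. This is a contradiction. $\square$

## 5 Proofs of auxiliary propositions

We begin with three consequences of the assumptions.

First, let $\dot P_\theta f(x):=\int f(s')\nabla p_\theta(x,s')\,\nu(ds'|x)$. By Assumption 2 and Taylor's theorem, with $u=\theta'-\theta$,

$$\|(P_{\theta'}-P_\theta)f\|\le C|u|\,\|f\|,\qquad\|(P_{\theta'}-P_\theta)f-\langle u,\dot P_\theta f\rangle\|\le C|u|^2\|f\| . \tag{8}$$

Second, we may differentiate $\int p_\theta\,d\nu=1$ twice. Hence the score has conditional mean zero, and $Q_\theta^\pi(\nabla^2\ell_\theta)=-I^\pi(\theta)$. By Taylor's theorem, the divergence between $P_\theta(\cdot|x)$ and $P_{\theta'}(\cdot|x)$ is at most $C|u|^2$.

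Third, if $|F|\le G$, then for every $\pi$ and $s$,

$$\mathbb E_s^{\pi,\theta}\Big(\sum_{t<N}F(z_t)-NQ_\theta^\pi(F)\Big)^2\le CN. \tag{9}$$

To see this, let $f(x)$ be the conditional mean of $F$ given $x$, which is bounded. The terms $F(z_t)-f(x_t)$ are martingale differences of bounded variance. For $\bar f=f-\mu_\theta^\pi(f)$, expand $(\sum_t\bar f(x_t))^2$. By Assumption 1, the conditional mean of $\sum_{t<j<N}\bar f(x_j)$ given the history up to $s_{t+1}$ is bounded. So each $t$ contributes $O(1)$.

*Proof of Proposition 4.* (a) Call a bounded $h$ an *$\epsilon$-solution* at $\theta$ if $h(s_0)=0$ and $\max_a(r+P_\theta h)-h$ is within $\epsilon$ of a constant. We claim that two $\epsilon$-solutions $h,h'$ differ by at most $4H\epsilon$.

Let $w=h-h'$. At each state, the difference of the two maxima lies between $\min_aP_\theta w$ and $\max_aP_\theta w$. So it equals $P^\pi w$, where $P^\pi$ is the state transition operator of some randomized $\pi$. The function $w-P^\pi w$ is within $2\epsilon$ of a constant and has $\mu_\theta^\pi$-mean zero. Assumption 1 gives $\|w-(P^\pi)^nw\|\le2H\epsilon$ for all $n$. Averaging over $n$ gives $\|w-\mu_\theta^\pi(w)\|\le2H\epsilon$. Since $w(s_0)=0$, the claim follows.

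For $0<\gamma<1$, let $v_\gamma$ be the bounded solution of $v=\max_a(r+\gamma P_\theta v)$. It is the discounted value of its greedy policy. By Assumption 1 and Abel summation, it is within $H$ of a constant. So $v_\gamma-v_\gamma(s_0)$ has norm at most $2H$ and is a $2H(1-\gamma)$-solution.

By the claim, these functions converge uniformly as $\gamma\to1$ to a $0$-solution $h_\theta$. Integrating against $\mu_\theta^\pi$ shows that its constant is at least $\lambda^\pi(\theta)$, with equality for a greedy policy. The constant is thus $\lambda^*(\theta)$. By (8), $h_{\theta'}$ is a $C|\theta-\theta'|$-solution at $\theta$, and the claim gives the Lipschitz bound.

(b) Fix $\pi$ and a bounded $f$. Repeat the construction with reward $f$, and with the average under $\pi$ in place of the maximum. This gives an $h$ with $\|h\|\le2H\|f\|$ and
$$\mu_\theta^\pi(f)+h(s)=\sum_a\pi(a|s)\,[f+P_\theta h](s,a).$$
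Integrating against $\mu^\pi_{\theta'}$ yields the classical perturbation identity
$$\mu_{\theta'}^\pi(f)-\mu_\theta^\pi(f)=\mu_{\theta'}^\pi\big((P_{\theta'}-P_\theta)h\big).$$
By (8), $\mu_\theta^\pi$ is Lipschitz in $\theta$ in total variation. Now take $f=r$. Replacing $\mu_{\theta'}^\pi$ by $\mu_\theta^\pi$ on the right changes it by $O(|\theta-\theta'|^2)$. The second bound in (8) then gives the result with $g=\mu_\theta^\pi(\dot P_\theta h)$. $\square$

*Proof of Proposition 5.* (a) Let $\pi'$ be either $\pi$ or $\upsilon$, and suppose $\mu_{\theta'}^{\pi'}(E)=0$. Draw the initial state from the state marginal of $\mu_{\theta'}^{\pi'}$. Under $(\pi',\theta')$, the chain almost surely avoids $E$. Finite trajectories under $(\pi,\theta)$ have laws that are absolutely continuous with respect to those under $(\pi',\theta')$, so they also avoid $E$. Assumption 1 gives $\mu_\theta^\pi(E)=0$. The statements about $Q_\theta^\pi$ follow because $p_\theta>0$.

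(b) For a tuple $\mathbf z$, let $\Gamma_{\mathbf z}(\theta)$ be the Gram determinant of its scores. It is analytic in $\theta$. If $\Gamma_{\mathbf z}\not\equiv0$, then at each of its zeros some partial derivative, possibly of order zero, vanishes and has nonzero gradient. So its zeros lie on countably many smooth hypersurfaces.

The set $\{(\theta,\mathbf z):\Gamma_{\mathbf z}(\theta)=0,\ \Gamma_{\mathbf z}\not\equiv0\}$ is measurable, so the irregular parameters form a Borel set. Suppose that it has dimension greater than $d-1$. By Frostman's lemma [19, Theorem 8.8], it carries a probability measure that vanishes on all sets of dimension at most $d-1$. By Fubini's theorem, almost every $\theta$ under that measure is regular. This is a contradiction.

(c) Let the maximum defining $k=\operatorname{rk}(\pi,\pi')$ be attained at $\theta'$. Take $k$ independent draws from $(Q_{\theta'}^\pi+Q_{\theta'}^{\pi'})/2$. With positive probability, their scores at $\theta'$ are linearly independent. By (a) and regularity, their scores at $\theta$ are then almost surely linearly independent and lie in $W^\pi(\theta)+W^{\pi'}(\theta)$. $\square$

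*Proof of Proposition 7.* Let $m=\omega(i)$. Call the $i$th exploration block *accurate* if the set
$$\{\theta'\in\Theta:\tilde L_i(\theta')\ge\max_\Theta\tilde L_i-\sqrt m\}$$
contains $\theta$ and lies in $B(\theta,\delta/2)$. We show that the probability of this tends to $1$ as $m\to\infty$, uniformly in the starting state.

Take a $1/m$-net of $\Theta$ with $O(m^d)$ points. Each likelihood ratio has mean one. So, except with probability $O(m^de^{-\sqrt m/2})$, no net point has log-likelihood above $\tilde L_i(\theta)+\sqrt m/2$. Passing from the net to $\Theta$ adds at most $m^{-1}\sum_tG(z_t)$, which has bounded mean. Hence the displayed set contains $\theta$ with probability tending to $1$.

By (9), $(\tilde L_i(\theta)-\tilde L_i(\theta'))/m$ converges in probability to $Q_\theta^\upsilon(\ell_\theta-\ell_{\theta'})$. The convergence is uniform in $\theta'\in\Theta$, because the Lipschitz constants $m^{-1}\sum_tG(z_t)$ are bounded in probability. The limit is continuous, and by Assumption 3 it is positive for $\theta'\ne\theta$. It is therefore bounded away from zero outside $B(\theta,\delta/2)$. So the displayed set lies in this ball with probability tending to $1$.

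Choose $i_0$ such that each later block is inaccurate with conditional probability at most $1/16$. The probability that at least half of the first $n$ blocks are inaccurate is at most
$$2^n\,16^{-(n/2-i_0)}=O(2^{-n}).$$
Outside this event, a cell containing $\theta$ is accepted in step 2. Also, every accepted cell passes the test of some accurate block, so it meets $B(\theta,\delta/2)$. For large $n$, it lies in $B(\theta,\delta)$. $\square$

The proof of Proposition 8 uses two lemmas. The first is the rigidity property, and it is where the finiteness of $A$ is essential. Fix $\theta$, and drop it from the notation $W^\pi$, $I^\pi$, $\mu^\pi$, $Q^\pi$. Let
$$k:=\min\{\dim W^\pi:\pi\text{ optimal at }\theta\},\qquad \mathcal W:=\{W^\pi:\pi\text{ optimal at }\theta,\ \dim W^\pi=k\}.$$

**Lemma 13.** *The set $\mathcal W$ is finite. There is an $\epsilon>0$ such that every $\epsilon$-optimal $\pi$ with $\dim W^\pi\le k$ satisfies*
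$$W^\pi\in\mathcal W\qquad\text{and}\qquad u^\top I^\pi u\ge\epsilon|u|^2\ \text{ for all }u\in W^\pi . \tag{10}$$

*Proof.* Start the chain from the state marginal of $\mu^\upsilon$. Under any $\pi$, the law of $x_t$ is at most $|A|^{t+1}\mu^\upsilon$. By Assumption 1,
$$\mu^\pi(E)\le|A|^n\mu^\upsilon(E)+H/n$$
for all $n$ and all measurable $E$. So the densities $d\mu^\pi/d\mu^\upsilon$ are uniformly integrable.

Let $\pi^j$ be any sequence of policies with $\dim W^{\pi^j}\le k$ and $\lambda^{\pi^j}(\theta)\to\lambda^*(\theta)$. By the Dunford–Pettis theorem, along a subsequence there is a probability measure $\mu$ with $\mu^{\pi^j}(f)\to\mu(f)$ for every bounded *measurable* $f$. The limit satisfies $\mu(P_\theta w)=\mu(w)$ for all bounded $w$ on $S$. Hence $\mu=\mu^\pi$, where $\pi$ is the conditional law of the action given the state under $\mu$. This $\pi$ is optimal, and $I^{\pi^j}\to I^\pi$.

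Because the convergence holds for measurable functions, we also have
$$\int\nabla\ell_\theta\nabla\ell_\theta^\top\,\mathbf 1[\nabla\ell_\theta\in W^\pi]\,dQ^{\pi^j}\longrightarrow I^\pi .$$
The matrix on the left has range in $W^\pi\cap W^{\pi^j}$, and its rank is eventually at least $\dim W^\pi$. So eventually $W^\pi\subseteq W^{\pi^j}$. Since $\dim W^{\pi^j}\le k\le\dim W^\pi$, we get $W^{\pi^j}=W^\pi\in\mathcal W$.

Thus every such sequence has a subsequence along which $W^{\pi^j}$ is a fixed member of $\mathcal W$, and $I^{\pi^j}$ converges to a matrix that is positive definite on that subspace. This rules out a sequence of distinct members of $\mathcal W$. It also rules out a sequence of counterexamples to (10) with $\epsilon=1/j$. $\square$

The second lemma turns this first-order statement into an exact one. It uses regularity, and hence analyticity.

**Lemma 14.** *Let $\theta$ be regular and $W\in\mathcal W$. There are a neighborhood $\mathcal N$ of $\theta$ and a continuous map $u_W:\mathcal N\to W$ with $u_W(\theta)=0$ and the following property. Let*
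$$Z_W:=\{z:\ell_{\theta'}(z)=\ell_{\theta+u_W(\theta')}(z)\text{ for all }\theta'\in\mathcal N\}.$$
*Every $\pi$ with $W^\pi=W$ satisfies $Q^\pi(Z_W)=1$ and*
$$\lambda^\pi(\theta')=\lambda^\pi(\theta+u_W(\theta'))\qquad\text{for all }\theta'\in\mathcal N. \tag{11}$$

*Proof.* By Proposition 5(a), the $k$-tuples whose scores at $\theta$ form a basis of $W$ have positive $Q^{\otimes k}$ measure. By Fubini's theorem, we can choose such a tuple $(z_1,\dots,z_k)$ so that the implication defining regularity holds for $(z_1,\dots,z_k,z)$ for $Q$-almost every $z$. Put
$$y(\theta'):=(\ell_{\theta'}(z_i))_{i\le k},\qquad\Psi(\theta'):=\big(y(\theta'),\ \operatorname{proj}_{W^\perp}(\theta'-\theta)\big).$$

The derivative of $\Psi$ at $\theta$ is invertible. So $\Psi$ maps a neighborhood $\mathcal N$ of $\theta$ diffeomorphically onto a product of two open balls, the second centered at $0$. (One factor is trivial if $k=0$ or $k=d$.) Define
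$$u_W(\theta'):=\Psi^{-1}(y(\theta'),0)-\theta\in W .$$

Suppose that $W^\pi=W$. For $Q^\pi$-almost every $z$, the scores of $z_1,\dots,z_k,z$ are dependent at $\theta$, and hence everywhere. On $\mathcal N$ the first $k$ of them are independent, so the last lies in their span. It follows that, in the coordinates $\Psi$, the function $\theta'\mapsto\ell_{\theta'}(z)$ depends only on $y$. Thus $z\in Z_W$.

By Proposition 5(a), the kernels at $\theta'$ and at $\theta+u_W(\theta')$ therefore agree $\mu_{\theta'}^\pi$-almost everywhere. So $\mu_{\theta'}^\pi$ is invariant for $\pi$ under both parameters, and (11) follows from uniqueness of the invariant law. $\square$

*Proof of Proposition 8.* Take $\epsilon$ from Lemma 13. Choose $\delta$ so small that every policy optimal at a point of $B(\theta,\delta)$ is $\epsilon$-optimal at $\theta$. Since $\mathcal W$ is finite, we can also arrange that all the maps $u_W$ are defined on this ball and are as small there as the estimates below require.

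*The subspace does not change.* By Proposition 5(c), ranks can be computed at $\theta$. On $\mathcal E_n$, every policy optimal at $\theta$ appears in step 3, and every policy that appears is $\epsilon$-optimal. By Lemma 13, the minimum in step 4 is $k$, and $\pi_n$ satisfies (10).

Now work on $\mathcal E_{n-1}\cap\mathcal E_n$. Let $W=W^{\pi_{n-1}}\in\mathcal W$, and let $\pi$ be optimal at $\theta$ with $W^\pi=W$. Then $\operatorname{rk}(\pi,\pi_{n-1})=k$, which is the smallest possible value. So $(\theta,\pi)$ survives steps 4 and 5. Consequently,

$$W^{\pi_n}=W,\qquad L_{n-1}(\theta_n)\ge L_{n-1}(\theta)-1 . \tag{12}$$

*Only the error within $W$ matters.* Put $u=u_W(\theta_n)$. The policy $\pi_n$ is optimal at $\theta_n$, so (11) applied to $\pi_n$ and to $\pi$ gives
$$\lambda^{\pi_n}(\theta+u)\ge\lambda^\pi(\theta+u).$$
We now use Proposition 4(b) at $\theta+u$, this inequality, the definition of $D_\theta$, and Proposition 4(b) at $\theta$, in that order:
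$$\begin{aligned}
\lambda^{\pi_n}(\theta)&\ge2\lambda^{\pi_n}(\theta+u)-\lambda^{\pi_n}(\theta+2u)-2M|u|^2\\
&\ge2\lambda^{\pi}(\theta+u)-\lambda^*(\theta+2u)-2M|u|^2\\
&\ge2\lambda^\pi(\theta+u)+\lambda^\pi(\theta-2u)-2\lambda^*(\theta)-D_\theta(2|u|)-2M|u|^2\\
&\ge\lambda^*(\theta)-D_\theta(2|u|)-8M|u|^2 .
\end{aligned}$$
By (4) and (5), it follows that

$$\Delta_n\le C|u|^{2-2\beta}. \tag{13}$$

*The error within $W$ is small.* Condition on the history at the start of step 7 of epoch $n-1$, and assume $\mathcal E_{n-1}$, which this history determines. Write $N=2^{n-1}$ and $L=L_{n-1}$. Sums below run over these $N$ steps.

Let $Y=\sum_tG(z_t)\mathbf 1[z_t\notin Z_W]$. The conditional mean of a summand given $x_t$ is a bounded function with stationary mean zero, by Lemma 14. Assumption 1 gives $\mathbb EY\le C$. On $\mathcal E_n$, the definition of $Z_W$ gives
$$|L(\theta_n)-L(\theta+u)|\le\operatorname{diam}(U)\,Y .$$

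By (9) and Chebyshev's inequality, there is a constant $C_1$ for which the event
$$\mathcal G:=\Big\{\|\nabla^2L(\theta)+NI^{\pi_{n-1}}\|\le\epsilon N/4,\quad\sum_tG(z_t)\le C_1N\Big\}$$
has probability $1-O(1/N)$. We may assume $|u|\le3\epsilon/(4C_1)$. On $\mathcal G$, Taylor's theorem and (10) then give
$$L(\theta+u)-L(\theta)\le|\nabla L(\theta)|\,|u|-\epsilon N|u|^2/4 .$$
Combining these bounds with (12), we find that on $\mathcal E_n$,
$$|u|^2\le C\Big(\frac{|\nabla L(\theta)|^2}{N^2}+\frac{1+Y}N+\mathbf 1[\mathcal G^c]\Big).$$
By (9), $\mathbb E|\nabla L(\theta)|^2\le CN$. So the right side has conditional mean $O(1/N)$, uniformly in the history. The result follows from (13) and Jensen's inequality. $\square$

*Proof of Proposition 11.* Define the random function
$$\bar\phi(\theta):=\frac1T\sum_{i<T}\phi_\theta(x_i)\ge0 .$$
Fix $\theta\in F$ and let $w=h_\theta-h_{\theta_0}$, so that $\|w\|\le M\rho$. We have
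$$\phi_\theta-\phi_{\theta_0}=\lambda^*(\theta)-\lambda^*(\theta_0)-(P_\theta-P_{\theta_0})h_{\theta_0}-(P_\theta-P_{\theta_0})w+(w-P_{\theta_0}w).$$

By (8), $(P_\theta-P_{\theta_0})h_{\theta_0}$ is linear in $\theta-\theta_0$ up to $O(\rho^2)$, and $(P_\theta-P_{\theta_0})w=O(\rho^2)$. Under $\theta_0$, the sum of $w(s_i)-P_{\theta_0}w(x_i)$ is a martingale with increments $O(\rho)$, plus a telescoping term of size $O(\rho)$. Its average over $T$ steps therefore has mean absolute value $O(\rho/\sqrt T)=O(\rho^2)$. Finally, $|\theta|^2$ is affine up to $O(\rho^2)$ on the ball. Hence there is a single random affine function $b$ such that

$$\mathbb E^{\sigma,\theta_0}\big|\bar\phi(\theta)-(\Lambda(\theta)-b(\theta))\big|\le C\rho^2\qquad\text{for all }\theta\in F. \tag{14}$$

Under $\theta$, (3) and Markov's inequality give $\bar\phi(\theta)\le C(1+R)\rho^2$ with probability at least $5/6$. The divergence between the laws of $T$ steps under $\theta$ and $\theta_0$ is at most a fixed multiple of $T\rho^2\le c$. Choose $c$ so that, by Pinsker's inequality, these laws are within $1/6$ in total variation. Together with (14), this shows that for each $\theta\in F$,
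$$|\Lambda(\theta)-b(\theta)|\le\eta:=C(1+R)\rho^2$$
with probability at least $1/2$ under $\theta_0$. By Fubini's theorem, some realization of $b$ satisfies this inequality on a set $F'\subseteq F$ with $\kappa(F')\ge\kappa(F)/2$.

Let $K$ be the closed convex hull of $F'$. By convexity, $\Lambda-b\le\eta$ on $K$. We split $F'$ into two parts.

If $\theta\in F'$ and $B(\theta,2t)\subseteq K$, then $D_\theta(2t)\le4\eta$. By (4), $\kappa(B(\theta,t))\le C\eta t^{d-2}$. These points are covered by $C(\rho/t)^d$ such balls, so their measure is at most $C\eta\rho^d/t^2$.

The remaining points of $F'$ lie within $2t$ of $\partial K$. Since $K$ is convex and lies in a ball of radius $\rho$, the $3t$-neighborhood of $\partial K$ has volume at most $C\rho^{d-1}t$. A maximal $t$-separated set of remaining points therefore has at most $C(\rho/t)^{d-1}$ elements. The balls of radius $t$ around them cover the remaining points, and each has measure at most $m$.

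Adding the two bounds proves (7). $\square$
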